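# Skyline Computation with Noisy Yes/No Questions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Groz, Mallmann-Trenn, Mathieu and Verdugo showed that finding the $k$ Pareto-optimal points (the *skyline*) among $n$ points with $2\le d\le k$ attributes takes $\Theta(nd\log k)$ noisy comparisons. We ask how much of this cost comes from the restriction to comparisons. We allow an arbitrary yes/no question about any one attribute, still answered wrongly with constant probability. For failure probability $\delta$, the optimal expected number of questions is $\Theta(n\log\log k+\log(1/\delta))$ when $d=2$, and $\Theta\big(n\log\binom{k+d}{d}+d\log(1/\delta)\big)$ when $4\le d\le n/\log n$. The terms in $n$ are necessary even without noise, so they also give the communication complexity of the skyline when each party holds one attribute. For $d=3$ our bounds match when $k=\Omega(n)$. For smaller $k$, beating comparisons would give a sublinear number-on-forehead protocol for set disjointness.

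## 1 Introduction

Let $X$ be a list of $n$ points in $\mathbb R^d$, whose coordinates we call *attributes*. Ties and repeated points are allowed. We say that $q$ *dominates* $p$ when $q_i\ge p_i$ for all $i$, and does so *strictly* when the two vectors also differ. Deleting every strictly dominated point leaves the *skyline* $\mathrm{Sky}(X)$.

When the attributes are matters of judgement, the skyline has to be found by questioning people who sometimes err. Groz and Milo [GM15] modelled this with the noisy comparisons of [FRPU94]. For skylines of size $k$, Groz, Mallmann-Trenn, Mathieu and Verdugo [GMMV] gave algorithms using $O(nd\log(dk/\delta))$ and $O(ndk\log(k/\delta))$ comparisons. They also proved a lower bound of $\Omega(nd\log k)$ for $d\le k$.

Would better questions help? Someone who can rank cities by their schools can answer many questions other than "is this city above that one?". For sorting, this freedom is useless, since $\log n!$ bits must be learned. A skyline is described by $n$ bits, so counting does not explain its cost.

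*The question model, and parameters.* Each attribute induces a *ranking* of the points, possibly with ties. A *question* names one attribute and any set of rankings, and asks whether the ranking of that attribute belongs to the set. Each answer is flipped independently with probability $1/3$.

Consider randomized algorithms that return the skyline of every input with probability at least $1-\delta$. Let $Q(n,d,k,\delta)$ be the least expected number of questions that such an algorithm can guarantee on all inputs with at most $k$ skyline points. Throughout, $4\le k\le n$, $d\ge2$ and $0<\delta\le1/10$. We count only questions and make no claim about running time.

The model fits settings where each attribute is known to a separate expert, voter or server. A lower bound in it applies to every crowdsourcing interface that deals with one attribute at a time and has a bounded number of possible answers.

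*Contributions.* We give two algorithms, neither of which needs to know $k$, and lower bounds. Figure 1 summarizes them.

- In the plane, $Q=\Theta(n\log\log k+\log(1/\delta))$. The cost per point is exponentially smaller than with comparisons.
- For $4\le d\le n/\log n$, we have $Q=\Theta\big(n\log\binom{k+d}{d}+d\log(1/\delta)\big)$. The main term is symmetric in $k$ and $d$. When $k=o(d)$, it is sublinear in the number $nd$ of input entries.
- For $d=3$ and constant $\delta$, $Q$ lies between $\Omega(n\log\log k+k\log k)$ and $O(n\log k)$. We do not close this gap for $k=o(n)$, but we show that improving the upper bound would settle an open problem in multiparty communication.

| | $d=2$ | $4\le d\le k$ | $k<d\le n/\log n$ |
|---|---|---|---|
| noisy comparisons [GMMV] | $\Theta(n\log k)$ | $\Theta(nd\log k)$ | $O(nd\min\{\log d,\,k\log k\})$ |
| arbitrary questions, from [ZZ16] | $\Omega(n)$ | $\Omega(n)$ | $\Omega(n)$ |
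| arbitrary questions, this paper | $\Theta(n\log\log k)$ | $\Theta(nd\log(1+k/d))$ | $\Theta(nk\log(1+d/k))$ |

**Figure 1.** Number of questions for constant $\delta$. The last row holds with or without noise.

In particular, fix $\varepsilon>0$ and $\delta$. For $4\le d\le k^{1-\varepsilon}$, the first algorithm of [GMMV] is optimal even among algorithms that ask arbitrary questions and receive exact answers.

*Technical core of the algorithms.* In high dimension we maintain a graph of pairs of points that may still be in dominance, and each attribute deletes the pairs that it refutes. The deleted subgraph is determined by its degree sequence, which is cheap to describe. This produces the binomial coefficient. We use it to lift a random sample to skyline points all at once. Lifting a point to its lexicographically largest dominator is the step used in [GMMV]; see also [Cla94].

In the plane we follow the recursion of Kirkpatrick and Seidel [KS85], but never learn its median splits. When a split eliminates few points, it nearly coincides with a split that can be predicted from the other attribute, and a short hash conveys the difference. The total cost per point is then governed by the entropy of the level at which a point is eliminated. That entropy is $O(\log\log k)$.

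*Related work.* With exact answers, our model is blackboard communication among $d$ players who hold one attribute each. Zhang and Zhang [ZZ16] studied skylines under this partition for $d=2$. They proved an $\Omega(n)$ bound from set disjointness and proposed a heuristic. Conitzer and Sandholm [CS05] studied the communication cost of voting rules, where each player also holds a ranking.

Our lower bounds use conditional information cost [BJKS04] and a cut-and-paste step in the manner of [JKS03]. Braverman and Oshman [BO15] showed that $d$-player disjointness costs $\Theta(n\log d+d)$ bits on a blackboard. Our veto gadget adapts their hard distribution, and we compose $\Theta(k)$ copies of it for each point.

The two-player ingredients are known in substance. The complexity of greater-than was determined in [Vio15, BW16], and we take the use of the Hilbert matrix from [SY23]. Lemma 7 is a variant of the discrepancy bound of [BW16]. Bounds for the two-player compositions that we need can also be derived from [GJPW18] and [JKR09, LS10]. We give direct proofs so that one lemma serves all our gadgets.

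*Organization.* Section 2 deals with the noise. Sections 3 and 4 give the algorithms, and Section 5 states the lower bounds. The longer proofs are in the appendices.

## 2 Preliminaries

Logarithms are binary, and $\Phi(r)=\log\binom{r+d}{d}$. For positive integers $a,b$ we have $(1+b/a)^a\le\binom{a+b}{a}\le(e(1+b/a))^a$. Taking $a=\min(r,d)$ and $b=\max(r,d)$ gives, for every integer $N\ge1$,

$$\Phi(r)=\Theta\big(a\log(1+b/a)\big),\qquad \log\binom{Nr+Nd}{Nd}\le 3N\,\Phi(r).\tag{1}$$

We describe our algorithms as noiseless *protocols*. Player $i$ knows the $i$-th ranking, and all players see a board and public random coins. The board and the coins determine who writes the next message, when the protocol stops, and what it outputs. A player may *give up* by writing the empty message. The next lemma turns protocols into algorithms.

**Lemma 1.** *Let $M\ge2$, and let $T$ be a real function of the input. Suppose that for every even $B$ there is a protocol $P_B$, with at most $M$ messages and at most $B$ bits in total, such that on every input $X$:*

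1. *$P_B$ outputs a set other than $\mathrm{Sky}(X)$ with probability at most $2^{-B/2}$;*
2. *if $B\ge T(X)$, then $P_B$ gives up with probability at most $1/10$.*

*Then the skyline can be computed with error probability at most $\delta$, without knowing $T(X)$, using $O(T(X)+M\log M+d\log(d/\delta))$ noisy questions in expectation.*

The proof is in Appendix A. It reads the messages through an error-correcting code, has every player confirm the transcript, and doubles $B$ after a failure.

## 3 Skyline Computation in High Dimension

A *sieve* starts from a public bipartite graph with sides $U$ and $V$. For $i=1,\dots,d$ in turn, player $i$ privately gives each vertex a real label $\ell(\cdot)$, which may depend on the current graph. Every remaining edge $uv$ with $u\in U$, $v\in V$ and $\ell(u)>\ell(v)$ is then deleted.

**Lemma 2.** *Suppose the graph has $N$ vertices and at most $rN$ edges, where $r\ge1$ is an integer. The players can keep the current graph public throughout the sieve with one message each and $O(N\Phi(r)+d\log(rN))$ bits in total.*

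*Proof.* Let $F$ be the set of edges deleted by player $i$. Choose $\gamma>0$ smaller than every positive difference between labels. Among all subsets $F'$ of the current edges, $F$ is the unique maximizer of

$$\sum_{uv\in F'}\big(\ell(u)-\ell(v)-\gamma\big)=\sum_{u\in U}\deg_{F'}(u)\,(\ell(u)-\gamma)-\sum_{v\in V}\deg_{F'}(v)\,\ell(v).$$

This quantity depends only on the degrees in $F'$. Hence no other subset has the same degrees as $F$, and anyone can recover $F$ from its degrees. (The same classical argument shows that an acyclic orientation is determined by its outdegrees.)

Player $i$ writes $t_i=|F|$, and then the index of the degree sequence among at most $\binom{2t_i+N}{N}$ possibilities. Since $\sum_i t_i\le rN$,

$$\prod_{i=1}^d\binom{2t_i+N}{N}\le\binom{2\sum_i t_i+dN}{dN}\le\binom{2Nr+2Nd}{2Nd}.$$

The bound follows from (1). ∎

> **Algorithm SampleLift$(r,X)$** (see Lemma 3)
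>
> **input:** points $X$, sample size $r\le n$
> **output:** $\mathrm{Sky}(X)$
>
> Set $Y\gets X$. While $Y\neq\emptyset$:
> 1. Let $S$ be the set of points obtained in $r$ independent uniform draws from $Y$.
> 2. For each $q\in S$, find the points of $Y$ that dominate $q$.
> 3. For each $q\in S$, find the lexicographically largest of these points, $q^*$. Report $q^*$ and all its copies.
> 4. Remove from $Y$ every point dominated by some $q^*$.

**Lemma 3.** *SampleLift always reports exactly the skyline. If $r\ge|\mathrm{Sky}(X)|$, then with probability at least $9/10$ it uses $O(d\log n)$ messages and $O(n\Phi(r)+d\log^2n)$ bits.*

*Proof.* At all times, a point of $X$ that dominates a point of $Y$ is itself in $Y$. A strict dominator of $q^*$ would therefore lie in $Y$, dominate $q$, and be lexicographically larger than $q^*$. So $q^*$ is a skyline point. Conversely, a skyline point removed in step 4 is a copy of some $q^*$, and has been reported. Each iteration removes $S$, so the algorithm terminates with the correct output.

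Each of steps 2–4 is a sieve on at most $2|Y|$ vertices, one side of which has at most $r$ vertices.

- In step 2, start from the complete bipartite graph with sides $U=S$ and $V=Y$, taken as disjoint copies. Player $i$ labels the points by their rank in attribute $i$, with equal ranks for ties.
- In step 3, start from the graph left by step 2. Player $i$ labels $Y$ as before, and gives each $q\in S$ the largest label among its current neighbours. The final neighbours of $q$ are exactly the copies of $q^*$.
- Step 4 is like step 2, with $U=Y$ and with $V$ containing one copy of each $q^*$.

By Lemma 2, an iteration uses $3d$ messages and $O(|Y|\Phi(r)+d\log n)$ bits.

Now group the points $y\in Y$ by the vector $y^*$. There are at most $r$ groups, and a group that meets $S$ is removed entirely. A group holding a fraction $\alpha$ of $Y$ contributes at most $\alpha(1-\alpha)^r|Y|\le|Y|/(er)$ survivors in expectation. So the expected size of $Y$ at least halves in each iteration.

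By Markov's inequality, there are more than $\lceil\log n\rceil+5$ iterations with probability at most $1/32$. Likewise, the sizes of $Y$ sum to more than $32n$ with probability at most $1/16$. ∎

**Theorem 1.** *For $d\le n/\log n$, the skyline can be computed with error probability at most $\delta$ using $O\big(n\log\binom{k+d}{d}+d\log(1/\delta)\big)$ noisy questions in expectation.*

*Proof.* We have $d\log^2n=O(n\log d)$, as the cases $d\le\sqrt n$ and $d>\sqrt n$ show. Also $\Phi(r)\ge\log d$. So the bit bound of Lemma 3 is at most $cn\Phi(r)$ for a constant $c$.

Let $P_B$ run SampleLift with the largest $r\le n$ such that $cn\Phi(r)\le B$. It gives up if there is no such $r$, or if it would exceed $B$ bits or the $M=O(d\log n)$ messages of Lemma 3. Lemma 1 applies with $T=cn\Phi(k)$, and $M\log M+d\log d=O(n\log d)$. ∎

## 4 Skyline Computation in the Plane

We call the players Alice, who holds the first attribute, and Bob, who holds the second.

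### 4.1 Splitting a Block

Let $Y$ be a set of $m\ge1$ points, called a *block*. Let $\xi$ be the $\lceil m/2\rceil$-th largest first coordinate in $Y$, counted with multiplicity, and put $R_Y=\{p\in Y:p_1\ge\xi\}$. Let $H_Y$ be the set of points of $R_Y$ with largest second coordinate. Let $s$ be a point of $H_Y$ with largest first coordinate. Define

$$Y^-=\{p\in Y:p_2>s_2\},\qquad Y^+=\{p\in Y:p_1>s_1\}.$$

The remaining points of $Y$ are those dominated by $s$. We call them *eliminated*, and write $t_Y$ for their number. They include $H_Y$.

Finally, let $R'_Y$ consist of the $\lceil m/2\rceil$ points of $Y$ with smallest second coordinate, with ties broken by index. Given $Y$, Alice knows $R_Y$ and Bob knows $R'_Y$.

**Lemma 4.**

1. *$Y^-\subseteq Y\setminus R_Y$ and $Y^+\subseteq R_Y$, and each of these two sets has at most $m/2$ points.*
2. *$\mathrm{Sky}(Y)$ is the disjoint union of $\mathrm{Sky}(Y^-)$, $\mathrm{Sky}(Y^+)$ and the copies of $s$.*
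3. *$|R_Y\triangle R'_Y|\le2t_Y$.*

*Proof.* No point of $R_Y$ is higher than $s$, and $|R_Y|\ge\lceil m/2\rceil$. Points of $Y^+$ have $p_1>\xi$, so there are fewer than $\lceil m/2\rceil$ of them. This proves the first claim.

A dominator of $s$ lies in $R_Y$, hence in $H_Y$, and so is a copy of $s$. The other eliminated points are strictly dominated by $s$. Each of $Y^-$ and $Y^+$ contains all dominators in $Y$ of its own points. This proves the second claim.

The points of $Y^-$ are strictly higher than all other points of $Y$, and there are at most $\lfloor m/2\rfloor$ of them. Thus $R'_Y$ avoids $Y^-$, as does $R_Y$. Both sets have at least $\lceil m/2\rceil$ points, and both lie in $Y\setminus Y^-$, which has $|Y^+|+t_Y<\lceil m/2\rceil+t_Y$ points. Each therefore misses at most $t_Y$ points of the other. ∎

### 4.2 Sending a Set That Is Almost Known

The next lemma is a standard hashing argument (compare [Orl93]).

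**Lemma 5.** *Suppose Alice holds $R\subseteq[n]$, Bob holds $R'\subseteq[n]$, and neither knows $u=|R\triangle R'|$. With $O(\log n)$ messages and $O(\log\binom nu+\log n)$ bits, Bob can obtain a set that equals $R$ with probability at least $1-1/(10n)$.*

*Proof.* Use the public coins to give every set $C\subseteq[n]$ an independent random bit sequence $f(C)$. Put $\lambda(j)=\lceil\log(20n^2\binom nj)\rceil$.

Alice writes prefixes of $f(R)$ of lengths $1,2,4,\dots$. After each prefix, Bob looks for a set $C$ such that $f(C)$ begins with the prefix and the prefix has length at least $\lambda(|C\triangle R'|)$. He writes one bit saying whether he has found such a set. If he has, he adopts it and the exchange ends.

The exchange ends at the latest when the length reaches $\lambda(u)$. A set $C\ne R$ can be adopted only if $f(C)$ and $f(R)$ agree on their first $\lambda(|C\triangle R'|)$ bits. The probability that this holds for some $C\ne R$ is at most $\sum_{j=0}^n\binom nj2^{-\lambda(j)}\le1/(10n)$. ∎

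### 4.3 Algorithm and Bounds in the Plane

> **Algorithm Planar$(B,X)$** (see Theorem 2)
>
> **input:** points $X$ in the plane, even budget $B$
> **output:** $\mathrm{Sky}(X)$, unless a player gives up
>
> Start with the single block $X$. While some block remains, perform one *level*:
> 1. Alice sends $R=\bigcup_YR_Y$ by Lemma 5, with Bob using $R'=\bigcup_YR'_Y$.
> 2. Bob writes $\bigcup_YH_Y$, and the set of eliminated points outside $R$.
> 3. Alice writes the set of eliminated points inside $R$. She privately records the copies of $s$ in each block.
> 4. Both players replace each block $Y$ by $Y^-$ and $Y^+$, discarding empty blocks.
>
> Alice then writes the recorded set ($n$ bits) and a fresh random $B/2$-bit hash of her sequence of sets $R$. Bob gives up if his own sequence has a different hash. Otherwise the output is the recorded set.

The players have the information that these steps require. A point of $Y\setminus R_Y$ is eliminated exactly when $p_2\le s_2$, which Bob can test once he knows $R_Y$. A point of $R_Y$ is eliminated exactly when $p_1\le s_1$, which Alice can test once she knows $H_Y$. By Lemma 4(1), the new blocks are the survivors of $Y\setminus R_Y$ and of $R_Y$.

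A player also gives up if unable to carry out a step, or if the protocol would exceed $B$ bits or $M=c\log^2n$ messages, where $c$ is a sufficiently large constant.

**Theorem 2.** *For $d=2$, the skyline can be computed with error probability at most $\delta$ using $O(n\log\log k+\log(1/\delta))$ noisy questions in expectation.*

*Proof.* If Bob obtains every set $R$ correctly, the players always hold the same blocks, and the recorded set is the skyline by Lemma 4(2). Otherwise the final hashes agree with probability $2^{-B/2}$. This is condition 1 of Lemma 1.

Blocks at least halve, so a run without transmission errors has at most $\log n+1\le n$ levels. By Lemma 5, no transmission error occurs with probability at least $9/10$. We bound the cost of such a run.

Let $t_j$ be the number of points eliminated at level $j\ge1$, so that $\sum_jt_j=n$. Put $g(t)=t\log(en/t)$, with $g(0)=0$. This function is increasing and concave on $[0,n]$, and $\log\binom nu\le g(u)$.

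The sets written in steps 2 and 3 have at most $t_j$ elements each. In step 1, Lemma 4(3) gives $u\le2t_j$, so $g(u)\le2g(u/2)\le2g(t_j)$. Level $j$ therefore uses $O(\log n)$ messages and $O(g(t_j)+\log n)$ bits.

Every block contains a skyline point of $X$. So level $j$ starts with at most $k$ blocks, each of size at most $n2^{1-j}$. A point eliminated at level $j$ takes part in $j$ levels, hence

$$\sum_j j\,t_j\le\sum_{j\ge1}\min(n,\;kn2^{1-j})\le n(\log k+3).$$

Apply Gibbs' inequality with the distribution $1/(j(j+1))$ on $j\ge1$, and then Jensen's inequality:

$$\sum_j\frac{t_j}{n}\log\frac n{t_j}\le\sum_j\frac{t_j}{n}\log\big(j(j+1)\big)\le2\log(\log k+4).$$

The run thus uses $O(\log^2n)$ messages and $B/2+O(n\log\log k)$ bits. Condition 2 of Lemma 1 holds with $T=O(n\log\log k)$, and the theorem follows. ∎

## 5 Lower Bounds

**Theorem 3.** *For every $d\ge2$, we have $Q(n,d,k,\delta)=\Omega(n\log\log k+d\log(1/\delta))$. For every $d\ge4$, we also have $Q(n,d,k,\delta)=\Omega\big(n\log\binom{k+d}{d}\big)$. The terms in $n$ hold even if all answers are exact and the algorithm only has to be correct on inputs with at most $k$ skyline points.*

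In the three-party number-on-forehead model, there are three $N$-bit strings and player $i$ sees all but the $i$-th. Let $\mathrm{Disj}_3(N)$ be the randomized communication needed to decide, with error at most $1/3$, whether some position holds a $1$ in all three strings. To our knowledge, the best bounds are $\Omega(\sqrt N)$ [She14] and $O(N)$.

**Theorem 4.** *Let $k\ge16$ and $\ell=\lfloor\frac13\log(k/2)\rfloor$. Then, even with exact answers,*

$$Q(n,3,k,\delta)=\Omega\big(k\log k+\mathrm{Disj}_3(\ell\lfloor n/2\rfloor)\big).$$

Both proofs are in Appendix B. The hard inputs consist of a few public *anchors* and many *probes*, and the algorithm has to check that every probe lies below some anchor.

Theorem 4 shows that the saving in the plane does not extend to three dimensions. For unrestricted skyline size and constant $\delta$, the cost is $\Theta(n\log\log n)$ when $d=2$ and $\Theta(n\log n)$ when $d=3$.

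## 6 Conclusion

Questions richer than comparisons help in the plane and in high dimension. For $4\le d\le k^{1-\varepsilon}$ and constant $\delta$, they save at most a constant factor. They also reduce the price of confidence from $nd\log(1/\delta)$ to $d\log(1/\delta)$.

Two cases remain open. For $d=3$ and $k=o(n)$ we expect the main term to be $\Theta(n\log k)$, which would follow from $\mathrm{Disj}_3(N)=\Omega(N)$. For $d>n/\log n$, our repeated passes over the attributes may dominate the cost, and we do not know whether they can be avoided.

## Appendix A: Upper Bounds

*Proof of Lemma 1.* **Reading a string.** Suppose a string of known length $L$ is determined by one ranking. Encode it with a binary code of relative distance $1/4$ and length $\Theta(L+\log M)$, which exists by the Gilbert–Varshamov bound. Each bit of the codeword is the answer to a question.

Repeat each of these questions a constant number of times, so that the majority answer is wrong with probability at most $1/16$. Decoding fails only if at least an eighth of the bits are wrong. By Hoeffding's inequality, this has probability at most $1/(100M)$ when the constant in the code length is large enough.

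**One stage.** Let $B_0=\lceil M\log M+d\log(d/\delta)\rceil$. Stage $j\ge1$ uses $B_j=2^jB_0$ and $\varepsilon_j=\delta/2^{j+1}$, and simulates $P_{B_j}$ with fresh coins.

At each turn, consider the message that the next player would write given the board recorded so far. On boards that cannot occur, define this message arbitrarily. Read its length and then its contents. Abandon the stage if the record would exceed $M$ messages or $B_j$ bits. This takes $O(B_j+M\log B_j+M\log M)$ questions, which is $O(B_j)$ because $M\log B_j\le M\log M+B_j$.

Next ask each player: "At each of your turns, would you have written the recorded message, given the record before it?" Repeat this question $O(\log(d/\varepsilon_j))$ times, so that the majority is wrong with probability at most $\varepsilon_j/d$. These checks also take $O(B_j)$ questions in total. If every majority is yes and the record has an output, return that output. Otherwise go to the next stage.

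**Error.** If the record differs from the true transcript, the correct answer from the author of the first wrong message is no. So stage $j$ returns a wrong set with probability at most $\varepsilon_j+2^{-B_j/2}$. Since $B_0\ge2\log(2/\delta)$, these probabilities sum to at most $\delta$.

**Cost.** Once $B_j\ge T(X)$, a stage fails to return with probability at most $1/10+1/50+\varepsilon_j<1/4$. The cost bound only doubles from one stage to the next, so the expected total is $O(T(X)+B_0)$. ∎

## Appendix B: Lower Bounds

Take an algorithm with expected cost $Q$. Simulate the noise with public coins, stop the algorithm after $10Q$ questions, and take the most frequent output of a constant number of runs. This gives a noiseless protocol $\Pi$ of worst-case length $|\Pi|=O(Q)$. It errs with probability at most $1/16$ on every input with at most $k$ skyline points. We bound $|\Pi|$ from below.

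In this appendix, messages are single bits, players may also use private coins, and transcripts include the public coins. We use the same symbol for a protocol and its transcript. We write $\Gamma(\nu)$ for the law of the transcript of a protocol $\Gamma$ on inputs drawn from $\nu$, and $\|\cdot\|$ for total variation distance. We need three standard facts; for the first two, see [BJKS04].

- **(F1)** There are functions $q_i\ge0$ such that $\Pr[\Gamma=\tau\mid z]=\prod_iq_i(\tau,z_i)$, where $z_i$ is the input of player $i$.
- **(F2)** If the parts $Z_1,Z_2,\dots$ of the input $Z$ are independent given $D$, then $\sum_jI(Z_j;\Gamma\mid D)\le I(Z;\Gamma\mid D)\le|\Gamma|$.
- **(F3)** For distributions $P$ and $P'$, the negative part of $\log(P/P')$ has expectation at most $1$ under $P$. Indeed, $P\log(P'/P)\le P'$ pointwise.

### B.1 Gadgets and a Direct Sum

A *gadget of width $w$* has $w$ attributes, divided among some players, and a finite set $A\subset(\mathbb Z+\frac12)^w$ of *anchors*. Each player has a finite set of possible inputs, which assign integer values to that player's attributes. Giving several attributes to one player can only help a protocol. A gadget input $z\in\mathbb Z^w$ is *covered* if some anchor dominates it.

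A *source* is a pair of random variables $(Z,D)$, where $Z$ is a gadget input and the players' parts of $Z$ are independent given $D$. Let $\nu$ and $\nu'$ be distributions on gadget inputs. The source is *$\Lambda$-hard for $\{\nu,\nu'\}$* if every protocol $\Gamma$ with $\|\Gamma(\nu)-\Gamma(\nu')\|\ge1/4$ satisfies $I(Z;\Gamma\mid D)\ge\Lambda$ when run on $Z$.

**Lemma 6.** *Let $hw\le d$ and $h|A|\le k/2$. Let $(Z,D)$ be $\Lambda$-hard for $\{\nu,\nu'\}$, where $\nu$ is supported on covered inputs. Suppose that one of the following holds.*

- *(a) $h=1$, $Z$ is always covered, and a sample of $\nu'$ is uncovered with probability at least $1/2$.*
- *(b) $h\ge2$, and neither $Z$ nor a sample of $\nu'$ is ever covered.*

*Then $|\Pi|\ge nh\Lambda/8$.*

*Proof.* We may assume $\Lambda>0$. Place $h$ copies of the gadget on disjoint groups of attributes, and make any remaining attributes constant. Extend each anchor to a point of $\mathbb R^d$ by giving it a very large value on the attributes of the other groups.

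The input consists of these $h|A|$ points and $n'=n-h|A|\ge n/2$ *probes*. A probe $x$ consists of one gadget input $Z^x_g$ for each group $g\in[h]$. It is dominated by an anchor exactly when some $Z^x_g$ is covered. In that case the domination is strict, and we call the probe covered.

Suppose that all probes except possibly $x$ are covered. Then the skyline has at most $k/2+1\le k$ points. By transitivity of dominance, it contains $x$ exactly when $x$ is uncovered.

*Case (a).* Draw the probes as independent copies $(Z^x,D^x)$ of the source, and let $\mathbf D$ collect all the $D^x$. By (F2), $|\Pi|\ge\sum_xI(Z^x;\Pi\mid\mathbf D)$.

For each $x$, define a gadget protocol $\Gamma_x$ as follows. The players draw $D^y$ publicly for all $y\ne x$, and draw their parts of $Z^y$ privately given $D^y$. They use their own input as probe $x$, and run $\Pi$. The public variables are independent of $(Z^x,D^x)$, so

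$$I(Z^x;\Gamma_x\mid D^x)=I(Z^x;\Pi\mid\mathbf D).$$

The output contains $x$ with probability at most $1/16$ under $\nu$, and at least $15/32$ under $\nu'$. These differ by more than $1/4$, so each term is at least $\Lambda$ and $|\Pi|\ge n'\Lambda$.

*Case (b).* For each probe $x$ independently, choose a uniform group $J^x$ and draw $Z^x_{J^x}$ from $\nu$. For $g\ne J^x$, draw independent copies $(Z^x_g,D^x_g)$ of the source. Let $\mathbf D$ collect all the $J^x$, $Z^x_{J^x}$ and $D^x_g$. Every probe is covered. Given $\mathbf D$, the parts indexed by a probe and a player are mutually independent. By (F2),

$$|\Pi|\ge\sum_x\frac1h\sum_{j\ne g}I(Z^x_g;\Pi\mid\mathbf D,\,J^x=j),\tag{2}$$

where the inner sum is over ordered pairs of groups.

As in case (a), the term indexed by $(x,j,g)$ is the information cost of a gadget protocol $\Gamma_{x,j,g}$. This protocol fixes $J^x=j$, uses its input as $Z^x_g$, and draws all of $\mathbf D$ except $D^x_g$ publicly. The remaining parts are drawn privately. One player also simulates all the players outside group $g$.

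Fix $x$ and two groups $j\ne g$. For $\alpha,\beta\in\{\nu,\nu'\}$, consider the following experiment. Draw $Z^x_j\sim\alpha$ and $Z^x_g\sim\beta$ independently. Draw the other groups of $x$ from the source, and draw the other probes as before. Let $\mathbf D^*$ collect the conditioning variables of those other groups and probes, and let $P_{\alpha\beta}$ be the law of $(\mathbf D^*,\Pi)$.

Given $\mathbf D^*$, the inputs of different groups are independent. By (F1), the probability of each outcome under $P_{\alpha\beta}$ is a product of two factors, one not depending on $\beta$ and the other not depending on $\alpha$. Hence, pointwise,

$$P_{\nu\nu'}P_{\nu'\nu}=P_{\nu\nu}P_{\nu'\nu'}.$$

The event that the output contains $x$ has probability at most $1/16$ under $P_{\nu\nu}$, and at least $15/16$ under $P_{\nu'\nu'}$. Applying Cauchy–Schwarz on this event and on its complement gives

$$1-\|P_{\nu\nu'}-P_{\nu'\nu}\|\le\sum\sqrt{P_{\nu\nu'}P_{\nu'\nu}}=\sum\sqrt{P_{\nu\nu}P_{\nu'\nu'}}\le\tfrac14+\tfrac14.$$

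By the triangle inequality, $P_{\nu\nu}$ is at distance at least $1/4$ from $P_{\nu\nu'}$ or from $P_{\nu'\nu}$. In the first case $\Gamma_{x,j,g}$ separates $\nu$ from $\nu'$ by at least $1/4$, because its transcript includes $(\mathbf D^*,\Pi)$. In the second case $\Gamma_{x,g,j}$ does.

So each unordered pair of groups contributes at least $\Lambda$ to the inner sum in (2). This gives $|\Pi|\ge n'(h-1)\Lambda/2\ge nh\Lambda/8$. ∎

### B.2 Two Gadgets for Two Players

**Lemma 7.** *Let $\mu$ and $\mu'$ be distributions on the inputs $(a,b)$ of two players. Suppose that for all nonnegative functions $u$ and $v$,*

$$\big|\mathbb E_\mu[u(a)v(b)]-\mathbb E_{\mu'}[u(a)v(b)]\big|\le\eta\sqrt{\mathbb E_\mu[u(a)^2]\;\mathbb E_\mu[v(b)^2]}.$$

*Let $Z=(a,b)\sim\mu$. Let $D$ consist of a fair coin together with $a$ or $b$, as chosen by the coin. Then $(Z,D)$ is a source, and it is $(\frac1{16}\log\frac1\eta-2)$-hard for $\{\mu,\mu'\}$.*

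*Proof.* Given $D$, one player's input is constant, so $(Z,D)$ is a source. We may assume $\eta\le1/64$, since otherwise the claimed bound is negative. Unmarked probabilities and expectations refer to $\mu$.

By (F1), write $\Pr[\Gamma=\tau\mid a,b]=u_\tau(a)v_\tau(b)$. Put $\bar u_\tau(b)=\mathbb E[u_\tau(a)\mid b]$ and $\bar v_\tau(a)=\mathbb E[v_\tau(b)\mid a]$. With $I=I(Z;\Gamma\mid D)$, and expectations taken over $(a,b,\tau)$,

$$2I=I(a;\Gamma\mid b)+I(b;\Gamma\mid a)=\mathbb E\log\frac{u_\tau(a)}{\bar u_\tau(b)}+\mathbb E\log\frac{v_\tau(b)}{\bar v_\tau(a)}.$$

On pairs $(a,\tau)$ and $(b,\tau)$ of positive probability, define

$$\alpha=\log\frac{u_\tau(a)}{\bar v_\tau(a)},\qquad\beta=\log\frac{\bar u_\tau(b)}{v_\tau(b)}.$$

Then $\alpha-\beta$ is the sum of the two logarithms in the expression for $2I$. By (F3), $\mathbb E|\alpha-\beta|\le2I+4$.

Cut the real line into intervals of length $L=\log(1/\eta)$. Averaging over the offset shows that, for some offset, $\alpha$ and $\beta$ fall in different intervals with probability at most $(2I+4)/L$. Fix that offset.

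For a transcript $\tau$ and an interval $K$, let $u=u_\tau\mathbf 1[\alpha\in K]$ and $v=v_\tau\mathbf 1[\beta\in K]$. An indicator is $0$ where its variable is undefined. These are functions of $a$ and of $b$ respectively. Since $u_\tau=2^\alpha\bar v_\tau$ and $v_\tau=2^{-\beta}\bar u_\tau$,

$$\mathbb E[u^2]\le2^{\sup K}\Pr[\tau,\alpha\in K],\qquad\mathbb E[v^2]\le2^{-\inf K}\Pr[\tau,\beta\in K].$$

As $\eta2^{L/2}=\sqrt\eta$, the hypothesis gives

$$\mathbb E_{\mu'}[uv]\ge\Pr[\tau,\alpha\in K,\beta\in K]-\sqrt\eta\,\sqrt{\Pr[\tau,\alpha\in K]\Pr[\tau,\beta\in K]}.$$

Sum over $K$. The left sides sum to at most $\Pr_{\mu'}[\tau]$, so Cauchy–Schwarz gives

$$\Pr_{\mu'}[\tau]\ge\Pr[\tau,\ \alpha\text{ and }\beta\text{ share an interval}]-\sqrt\eta\,\Pr[\tau].$$

Summing the positive part of $\Pr[\tau]-\Pr_{\mu'}[\tau]$ over $\tau$, we get $\|\Gamma(\mu)-\Gamma(\mu')\|\le(2I+4)/L+1/8$. If this distance is at least $1/4$, then $I\ge L/16-2$. ∎

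**The staircase gadget** has width 2. Let $m\ge2$. The players hold $a,b\in[m]$, which define the vector $(a,-b)$. The anchors are $(j+\frac12,-j+\frac12)$ for $j\in[m]$. The input is covered exactly when $a\le b$.

Let $W=\sum_{a<b}1/(b-a)=\Theta(m\log m)$. Define $\mu$ on covered inputs by

$$\mu(a,a)=\frac1{2m},\qquad\mu(a,b)=\frac1{2W(b-a)}\quad\text{for }a<b.$$

Let $\mu'(a,b)=\mu(b,a)$. A sample of $\mu'$ is uncovered with probability $1/2$.

Hilbert's inequality [HLP52] states that $\big|\sum_{a\ne b}u(a)v(b)/(b-a)\big|\le\pi\|u\|_2\|v\|_2$. The sum on the left equals $2W(\mathbb E_\mu[uv]-\mathbb E_{\mu'}[uv])$. Both marginals of $\mu$ are at least $1/(2m)$ everywhere. Hence Lemma 7 applies with $\eta=\pi m/W=O(1/\log m)$. It gives an always covered source of hardness $\frac1{16}\log\log m-O(1)$.

**The matrix gadget** has width 4. Let $m\ge2$ be a power of two. Let $G$ be the tensor product of $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ with a Hadamard matrix of order $m/2$. Its entries are $\pm1$, its rows and columns sum to zero, and its spectral norm is $\sqrt{2m}$.

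The players hold $a,b\in[m]$ and two attributes each, which define the vector $(a,-a,b,-b)$. Distinct vectors of this form are incomparable. The $m^2/2$ anchors are obtained by adding $\frac12$ to every coordinate of the vectors with $G_{ab}=1$. The input is therefore covered exactly when $G_{ab}=1$.

The distributions $\mu_\pm(a,b)=(1\pm G_{ab})/m^2$ have uniform marginals, and $\mathbb E_{\mu_+}[uv]-\mathbb E_{\mu_-}[uv]=2u^{\mathsf T}Gv/m^2$. Lemma 7 applies with $\eta=\sqrt{8/m}$, with either distribution in the role of $\mu$. We obtain one source that is always covered and one that is never covered. Both are $(\frac1{32}\log m-3)$-hard for $\{\mu_+,\mu_-\}$.

### B.3 The Veto Gadget

This gadget has $t$ players, each holding one attribute with a value in $\{0,1\}$. Its single anchor is $(\frac12,\dots,\frac12)$, so only the zero vector is covered. A player who holds $1$ is said to *veto*.

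Let $\nu$ be the point mass at zero, and let $\nu'$ be uniform on the vectors with exactly two vetoes. For the source, choose $D$ uniformly in $[t]$ and set $Z_D=1$. Every other player vetoes independently with probability $1/t$.

**Lemma 8.** *There are constants $c>0$ and $t_0\ge2$ such that, for $t\ge t_0$, this source is $(c\log t)$-hard for $\{\nu,\nu'\}$.*

*Proof.* Let $\|\Gamma(\nu)-\Gamma(\nu')\|\ge1/4$, and take the functions $q_j$ from (F1). Write $P_S$ for the law of the transcript when the set of vetoing players is $S$, and $\mathbb E_0$ for expectation under $P_\emptyset$.

Say that $\tau$ *exposes* player $j$ if $q_j(\tau,1)>\sqrt t\,q_j(\tau,0)$. Let $\gamma$ be the probability under $\nu'$ that at least one of the two vetoing players is exposed. We first show that $\gamma$ is bounded below.

On the support of $P_\emptyset$, set $r_j=0$ if $j$ is exposed, and $r_j=q_j(\tau,1)/q_j(\tau,0)$ otherwise. Then $r_j\le\sqrt t$. For every set $S$, (F1) gives

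$$\mathbb E_0\prod_{j\in S}r_j=P_S[\text{no member of }S\text{ is exposed}]\le1.$$

Let $\rho$ be the average of $r_ir_j$ over all pairs $\{i,j\}$. Then $\Gamma(\nu')\ge\rho P_\emptyset$ pointwise, and $\mathbb E_0\rho=1-\gamma$. With $S$ and $S'$ independent uniform pairs,

$$\mathbb E_0\rho^2\le\mathbb E_{S,S'}\,t^{|S\cap S'|/2}\le1+\frac4{\sqrt t}+\frac2{t-1}.$$

The distance between $\Gamma(\nu)$ and $\Gamma(\nu')$ is at most $\mathbb E_0\max(0,1-\rho)$. Therefore

$$\frac1{16}\le\mathbb E_0(1-\rho)^2\le2\gamma+\frac4{\sqrt t}+\frac2{t-1},$$

and $\gamma\ge1/64$ once $t\ge2^{16}$.

Now fix $i\ne j$. Let $P$ be the law of the transcript given $D=i$ and $Z_j=1$, and let $P'$ be its law given only $D=i$. Then $I(Z_j;\Gamma\mid D=i)\ge\mathrm{KL}(P\,\|\,P')/t$. By (F1),

$$\frac{P(\tau)}{P'(\tau)}=\frac{q_j(\tau,1)}{(1-1/t)\,q_j(\tau,0)+q_j(\tau,1)/t}.$$

This ratio is at least $\sqrt t/2$ when $\tau$ exposes $j$. Given $D=i$ and $Z_j=1$, nobody else vetoes with probability $(1-1/t)^{t-2}\ge1/e$. By (F3),

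$$\mathrm{KL}(P\,\|\,P')\ge\frac1e\,P_{\{i,j\}}[j\text{ is exposed}]\,\log\frac{\sqrt t}2-1.$$

The average of $P_{\{i,j\}}[j\text{ is exposed}]$ over ordered pairs is at least $\gamma/2$. Summing over $j\neq i$ by (F2), and averaging over $i$, gives

$$I(Z;\Gamma\mid D)\ge\frac{t-1}t\left(\frac\gamma{2e}\log\frac{\sqrt t}2-1\right).$$

This is $\Omega(\log t)$ for large $t$. ∎

### B.4 Proof of Theorem 3

*Step 1: a linear bound.* This step follows [ZZ16]. Take the anchors $(\frac32,\frac12)$ and $(\frac12,\frac32)$, and $n-2$ probes in $\{0,1\}^2$, with any other attributes constant. Only the probe $(1,1)$ is uncovered. So $\Pi$ decides whether two subsets of $[n-2]$ are disjoint or share exactly one element. This requires $\Omega(n)$ bits [Raz92].

*Step 2: every $d\ge2$.* Apply Lemma 6(a) to the staircase gadget, with $m=\lfloor k/2\rfloor$, $\nu=\mu$ and $\nu'=\mu'$. Together with Step 1, which covers bounded $k$, this gives $|\Pi|=\Omega(n\log\log k)$.

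*Step 3: $d\ge4$.* Let $C$ be a sufficiently large constant, and take $t_0$ in Lemma 8 to be an integer. There are three cases.

- Suppose $k\ge Cd$. Use $h=\lfloor d/4\rfloor$ matrix gadgets, where $m$ is the largest power of two with $m^2\le k/h$. Then $m^2>k/d$, so the hardness is $\Omega(\log(k/d))$. Take $\nu=\mu_+$ and $\nu'=\mu_-$. Apply Lemma 6(a) with the covered source if $h=1$, and Lemma 6(b) with the uncovered source otherwise. This gives $|\Pi|=\Omega(nd\log(k/d))$, which is $\Omega(n\Phi(k))$ by (1).
- Suppose $k<Cd$ and $d\ge2t_0$. Use $h=\min(\lfloor k/2\rfloor,\lfloor d/t_0\rfloor)\ge2$ veto gadgets, each with $t=\lfloor d/h\rfloor\ge t_0$ players. Here $h=\Theta(k)$ and $\log t=\Omega(\log(2+d/k))$. Lemmas 6(b) and 8 give $|\Pi|=\Omega(nk\log(2+d/k))$. This is $\Omega(n\Phi(k))$, because $\Phi(k)\le k\log(e(1+d/k))$.
- Otherwise $k$ and $d$ are both bounded, and Step 1 suffices.

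*Step 4: the term in $\delta$.* Return to the noisy algorithm. Let $X$ consist of the point $(1,\dots,1)$ and $n-1$ copies of the origin. Obtain $X^{(i)}$ by changing coordinate $i$ of one copy of the origin to $2$. The skylines of $X$ and $X^{(i)}$ differ, and only questions about attribute $i$ can distinguish the two inputs.

Let $T_i$ be the number of questions about attribute $i$. Each contributes at most $\mathrm{KL}(\frac13\,\|\,\frac23)=\frac13$ to the divergence between the two runs. The chain rule and data processing give

$$\tfrac13\,\mathbb E_X[T_i]\ge(1-2\delta)\log\frac{1-\delta}\delta.$$

Summing over $i$ yields $Q=\Omega(d\log(1/\delta))$. ∎

### B.5 Reduction: Proof of Theorem 4

Let $L=2^\ell$, and identify $\ell$-bit strings with the integers $0,\dots,L-1$. Define

$$\phi(u,v,w)=(Lv-L^2w,\;\;L^2w-u,\;\;u-Lv).$$

The third coordinate determines $u$ and $v$, and the first then determines $w$. So $\phi$ is injective. Its coordinates sum to zero, so distinct images are incomparable.

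The three coordinates do not depend on $u$, $v$ and $w$, respectively. If the input consists of public points and probes of the form $\phi(u,v,w)$, then number-on-forehead player $i$ can answer every question about attribute $i$.

Let $F$ be a Boolean function of $(u,v,w)$ with $F(0,0,0)=0$. Take as anchors the points $\phi(u,v,w)+(\frac12,\frac12,\frac12)$ with $F(u,v,w)=0$. There are at most $L^3\le k/2$ of them. A probe $\phi(u,v,w)$ belongs to the skyline exactly when $F(u,v,w)=1$. We pad the input to $n$ points with copies of $\phi(0,0,0)$, which are covered.

*The term $k\log k$.* Let $F=\bigoplus_ju_jv_jw_j$. Cut three strings of length $N=\ell\lfloor k/2\rfloor$ into blocks of $\ell$ bits, and make one probe from each triple of blocks. The skyline has at most $k$ points. The parity of the number of probes in it is the generalized inner product of the three strings. Computing this with bounded error takes $\Omega(N)$ bits in the three-party number-on-forehead model [BNS92]. Hence $Q=\Omega(k\log k)$.

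*The disjointness term.* Let $F=\bigvee_ju_jv_jw_j$, and encode three strings of length $\ell\lfloor n/2\rfloor$ in the same way. Run the algorithm for at most $10Q$ questions. Answer "disjoint" exactly when it stops with no probe in its output.

If the strings are disjoint, the skyline has at most $k$ points, so the answer is correct with probability at least $4/5$. If they are not, the answer "disjoint" requires the algorithm to err, which has probability at most $1/10$. Hence $10Q\ge\mathrm{Disj}_3(\ell\lfloor n/2\rfloor)$. ∎
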